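# A SHARP CLUSTER SIZE THRESHOLD FOR VARIABLE CLUSTERING IN *G*-EXCHANGEABLE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every random vector has a coarsest partition of its $p$ coordinates into groups within which they can be permuted without changing its law. Bunea, Giraud and Luo proposed this partition as a target for variable clustering, and set it aside because estimating it seems to require density estimation in dimension $p$. We ask whether large clusters remove this obstacle, and show that they do so abruptly.

Let the variables take $q$ values and have an arbitrary joint law. Call two variables $\eta$-separated if exchanging them moves the law by at least $\eta$ in Le Cam distance, after a random fraction $\rho$ of the others is deleted. For small $\eta$, the critical size of the smallest cluster is $m=(q-1)/(\rho\eta^2)$, with a sharp constant. Below it, exact recovery needs $\exp(c\,p\log(m)/m)$ observations. Above it, the minimax sample size is of order $\log(p)/\eta^2$, and an estimator without tuning parameters attains it. For an arbitrary bounded signal in Gaussian noise no deletion is needed, and the same jump occurs at $m\asymp\eta^{-2}$.

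*Keywords:* variable clustering, exchangeability, minimax lower bound, phase transition, Le Cam divergence.

## 1. Introduction

A vector $\mathbf X=(X_1,\dots,X_p)$ with law $P$ is *$G$-exchangeable*, for a partition $G$ of $[p]=\{1,\dots,p\}$, if permutations within the groups of $G$ preserve $P$. Bunea, Giraud and Luo [3, Theorem 1] proved that there is always a unique coarsest such partition. They denote it by $G^\epsilon(X)$, and we write $G^*$. Two indices share a group of $G^*$, written $a\sim b$, exactly when exchanging $X_a$ and $X_b$ preserves $P$.

To estimate a partition from $n$ independent copies of $\mathbf X$, the authors of [3] specialize to Gaussian copulas, where the groups can be read off a correlation matrix. They find a minimax separation of order $\sqrt{\log(p)/n}$ in their CORD metric, whatever the size $m$ of the smallest cluster.

We return to the general model. Is recovering $G^*$ really as hard as estimating a $p$-dimensional distribution, and is the cluster size still irrelevant? One threshold answers both questions. Let $n^*$ be the minimax sample size for exact recovery, with $q,\rho,\eta$ as in the abstract. For small $\eta$ and large $p/m$ we prove

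$$
\begin{aligned}
\rho m\eta^2\ge(1+\varepsilon)(q-1)\quad&\Longrightarrow\quad n^*\asymp \frac{\log p}{\eta^2},\\
\rho m\eta^2\le(1-\varepsilon)(q-1)\quad&\Longrightarrow\quad \log n^*\asymp \frac pm\log m+\log\frac1\eta .
\end{aligned}\tag{1}
$$

The constants depend only on $\varepsilon$ and, in the second line, on $q$. A change of $m$ by one percent can therefore change the dependence on $p$ from exponential to logarithmic. The paper is organized around four contributions.

*1: A separation metric for $G$-exchangeable models.* In Section 2 we extend CORD to a metric, SWAP, that sees interactions of every order. We bound it by a Pearson statistic involving only two clusters, uniformly in $p$.

*2: Minimax lower bounds.* In Section 3 we show that, below the threshold, the difference between two clusters can be hidden in an exponentially long table indexed by the other clusters.

*3: An optimal estimator.* In Section 4 we attain the rate $\eta\asymp\sqrt{\log(p)/n}$ down to the threshold. The estimator needs neither $m,\eta,\rho,q$ nor the number of groups. It uses exhaustive search.

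*4: Polynomial time and real-valued data.* In Section 5 we give conditions under which a version of CORD recovers $G^*$. We also treat $\mathbf X=\mathbf Y+\mathbf E$, with Gaussian errors and an arbitrary bounded $\mathbf Y$ in place of the repeated latent variables of a $G$-latent model.

### 1.1. Contrast with earlier work

*Clustering from pairwise statistics.* The sequel [4] to [3] gives minimax thresholds in $G$-block covariance models. There $m$ enters the threshold for the within-between covariance gap, but only polynomially. Ising block models are treated in [1]. Perreault, Duchesne and Nešlehová [14] estimate exchangeable blocks of a copula from Kendall's tau, and their consistency result assumes that Kendall's matrix identifies the blocks. Niepert and Domingos [12] learn mixtures of models with exchangeable blocks, and [6] tests invariance under a given group. We assume no parametric form, and no chosen statistic is assumed to distinguish the clusters. We know of no earlier transition of the form (1).

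*Finite exchangeability.* Conditioning on empirical measures is the basic device of Diaconis and Freedman [7]. Han and Niles-Weed [9, Theorem 1.6], strengthening a result of Hannan, show that changing one component of a noisy permutation mixture of length $m$ moves it by $O(m^{-1/2})$ in total variation. This is the closest precedent for the scale $m\asymp\eta^{-2}$. It does not address an unknown partition or the constant in (1).

*Borrowed tools.* Our exponential lower bound ends with the birthday argument of distribution testing; see [13]. Independent signs produced by disjoint swaps underlie the knockoff method [5]. Choosing the simplest model that survives a family of tests is also a known principle [2, 8].

## 2. The SWAP metric and its induced cluster separation

The Le Cam divergence is
$$\Delta(P,Q)=\frac12\int\frac{(dP-dQ)^2}{dP+dQ}.$$
It is jointly convex, decreases under Markov kernels, and satisfies $\mathrm{TV}^2\le\Delta\le\mathrm{TV}$. Throughout, $m\ge2$, $q\ge2$ and $0\le\rho\le1/2$. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

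**Definition 1.** *Let $a\ne b$. Form $S$ from $[p]\setminus\{a,b\}$ by deleting each index independently with probability $\rho$, independently of $\mathbf X$. Set*
$$\mathrm{SWAP}_\rho(a,b)^2=\Delta\big(\mathcal L(X_a,X_b,S,X_S),\ \mathcal L(X_b,X_a,S,X_S)\big).$$

Deletion is part of the metric only, and the data are fully observed. Since nothing is deleted with positive probability, $\mathrm{SWAP}_\rho(a,b)=0$ if and only if $a\sim b$. At $\rho=0$ we get the Le Cam distance between $P$ and its image $P^{ab}$ under the swap.

Call a function $\psi(X_a,X_b,S,X_S)$ a *witness* if it is antisymmetric in its first two arguments. If $Q,Q'$ are the two laws in Definition 1, then $\mathbb E\psi=\frac12\int\psi\,d(Q-Q')$ and $\mathbb E\psi^2=\frac12\int\psi^2d(Q+Q')$. The Cauchy–Schwarz inequality and its equality case give

$$\mathrm{SWAP}_\rho(a,b)=\sup_\psi\frac{\mathbb E\psi}{\sqrt{\mathbb E\psi^2}}.\tag{2}$$

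CORD corresponds to the witnesses $\pm(X_a-X_b)X_c\mathbf 1\{c\in S\}$. For variables bounded by 1, they show that SWAP is at least one third of $\max_{c\ne a,b}|\mathbb EX_aX_c-\mathbb EX_bX_c|$. Separation in SWAP is thus the weaker requirement.

**Example 1.** Let $\mathbf X$ be uniform on the binary vectors with an even sum over $A$, where $3\le|A|<p$. The variables are pairwise independent, yet $G^*=\{A,A^c\}$. For $a\in A$ and $b\notin A$, we have $\mathrm{SWAP}_\rho(a,b)^2=(1-\rho)^{|A|-1}/2$. Deletion discounts distinctions of this fragile kind.

Let $\mathcal P_{q,\rho}(m,\eta)$ be the set of all laws on $[q]^p$ for which every group of $G^*$ has at least $m$ elements and $\mathrm{SWAP}_\rho(a,b)\ge\eta$ whenever $a\not\sim b$. Let $n^*$ be the smallest $n$ for which some estimator satisfies $\mathbb P(\widehat G\ne G^*)\le1/7$ throughout this class.

For $U\subset[p]$, let $N_U(x)$ count the indices $c\in U$ with $X_c=x$, and put $\hat\mu_U=N_U/|U|$. Suppose that $\mathbf X$ is $G$-exchangeable and $A\neq B$ are groups of $G$. For $U\subset A$ and $V\subset B$ of size $h$, define
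$$\Lambda_h(A,B)=2\,\mathbb E\Delta(\hat\mu_U,\hat\mu_V)=\frac1h\,\mathbb E\sum_x\frac{(N_U(x)-N_V(x))^2}{N_U(x)+N_V(x)},$$
with $0/0=0$. This does not depend on the choice of $U$ and $V$. The sum is Pearson's two-sample statistic, computed within a single observation.

**Proposition 1.** *If $|A|,|B|\ge m\ge h$, then for $a\in A$ and $b\in B$,*
$$\mathrm{SWAP}_\rho(a,b)^2\le\Lambda_h(A,B)+2\,\mathbb P\big(\mathrm{Bin}(m,\rho)<h\big).$$

The proof is in Appendix A.1. The proposition explains the constant in (1). Take $h$ slightly below $\rho m$. Sampling noise alone gives Pearson's statistic a mean of at most about $q-1$. Any squared separation in excess of $(q-1)/(\rho m)$ must therefore be visible within $A\cup B$.

## 3. Minimax lower bounds

**Theorem 1.** *(i) If $p\ge\max(2m,6)$ and $\eta\le1/2$, then $n^*\ge c\log(p)/\eta^2$.*

*(ii) For each $\varepsilon\in(0,1)$ there are $\eta_0,C>0$, depending only on $\varepsilon$, with the following property. If $\eta\le\eta_0$, $p\ge Cm$ and $\rho m\eta^2\le(1-\varepsilon)(q-1)$, then*
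$$\log n^*\ge c\,\frac pm\log m .$$

We prove this in Appendix A.2. In the construction for (ii), two clusters differ only through the sampling noise in their histograms. The other clusters predict this noise exactly, by a rule too long to be learned. Part (ii) includes $\rho=0$, so without deletion no cluster size makes the problem easy as $p$ grows.

## 4. Consistent estimation above the threshold

For indices $a,b$ and reference sets $U,V$ containing neither of them, define

$$\psi_{a,b,U,V}=w(X_a)-w(X_b),\qquad w(x)=\frac{N_U(x)-N_V(x)}{N_U(x)+N_V(x)+1}.\tag{3}$$

**Lemma 1.** *Let $\mathbf X\in[q]^p$ be $G$-exchangeable, with $a,b$ in distinct groups $A,B$. If $U\subset A\setminus\{a\}$ and $V\subset B\setminus\{b\}$ have size $h-1$, then $\psi=\psi_{a,b,U,V}$ satisfies $|\psi|\le2$ and*
$$\mathbb E\psi\ge\Big(1-\frac1{2h}\Big)\Lambda_h(A,B)-\frac{q-1}h,\qquad \mathbb E\psi^2\le2\Lambda_h(A,B)+\frac{2q}h .$$

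Let $\psi^{(i)}$ be the value of (3) on observation $i$. We call $(a,b,U,V)$ *significant* if
$$\sum_{i=1}^n\psi^{(i)}>\Big(80\log(p)\sum_{i=1}^n(\psi^{(i)})^2\Big)^{1/2}.$$

Good reference sets are unknown, and a union bound over all of them would lose a factor $h$. We avoid this by taking the reference sets from a rival partition. The further the rival is from the partition being tested, the more significant pairs it must produce.

A *move* either merges two groups or detaches one index as a singleton. An *$r$-end* of a group of size at least $r$ is the set of its $r$ smallest, or of its $r$ largest, indices.

**Definition 2.** *A challenge of order $t\ge1$ to a partition $H$ is a list $(a_j,b_j,U_j,V_j)_{j\le t}$ such that:*

- *the $2t$ indices $a_j,b_j$ are distinct and lie outside $\bigcup_j(U_j\cup V_j)$;*
- *for each $j$, the indices $a_j$ and $b_j$ share a group of $H$;*
- *for some $r\ge1$ and some partition $H'$ reachable from $H$ in at most $16t$ moves, each $U_j$ is an $r$-end of the $H'$-group of $a_j$, and each $V_j$ is an $r$-end of the $H'$-group of $b_j$.*

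**Algorithm 1**

- Input: the $n$ observations.
- Discard each partition that has a challenge whose quadruples are all significant.
- Output: a remaining partition $\widehat G$ with the fewest groups.

The partition into singletons has no challenge, so an output exists.

**Proposition 2.** *Let $\mathbf X\in[q]^p$ be $G$-exchangeable and let $\varepsilon\in(0,1]$. Let $h\ge6/\varepsilon$ be an integer such that each group has at least $2(h-1)$ elements. Suppose that, for all groups $A\ne B$,*
$$\Lambda_h(A,B)\ge\Lambda_0\ge(1+\varepsilon/2)(q-1)/h .$$
*If $n\ge C\log(p)/(\varepsilon^2\Lambda_0)$, then $\widehat G=G$ with probability at least $1-1/p$.*

**Theorem 2.** *(i) For each $\varepsilon\in(0,1)$ there is $\eta_0>0$, depending only on $\varepsilon$, with the following property. If $\eta\le\eta_0$,*
$$\rho m\eta^2\ge(1+\varepsilon)(q-1)\qquad\text{and}\qquad n\ge\frac{C\log p}{\varepsilon^2\eta^2},$$
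*then Algorithm 1 returns $G^*$ with probability at least $1-1/p$, for every law in $\mathcal P_{q,\rho}(m,\eta)$.*

*(ii) For all $m\le p$ and $\eta\le1/2$, we have $\log n^*\le C\{q(p/m)\log m+\log(1/\eta)\}$.*

The proofs are in Appendix A.3. Theorems 1 and 2 together give (1).

## 5. Polynomial time and real-valued data

### 5.1. When pairs of variables suffice

For a symmetric matrix $\Gamma$, put $\mathrm{CORD}_\Gamma(a,b)=\max_{c\ne a,b}|\Gamma_{ac}-\Gamma_{bc}|$. Suppose that $\Gamma_{ab}=\mathbb Ek(X_a,X_b)$ for a bounded symmetric $k$. Then $\mathrm{CORD}_\Gamma$ vanishes within groups of $G^*$. If it is at least $\gamma$ between groups, we can threshold its empirical version at $\gamma/2$, as in [3]. By Hoeffding's inequality this recovers $G^*$ with probability at least $1-1/p$ when $n\ge C\|k\|_\infty^2\log(p)/\gamma^2$. It takes $O(p^2n+p^3)$ operations.

Let $\mathrm{TV}_\rho(a,b)$ be the total variation distance between the two laws in Definition 1.

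**Proposition 3.** *Let $\mathbf X\in[q]^p$ have clusters of size at least $m$, with $\mathrm{TV}_\rho(a,b)\ge\eta$ whenever $a\not\sim b$. If $\rho m\eta^2\ge4q$, then $k(x,x')=\mathbf 1\{x=x'\}$ gives $\gamma\ge\eta^2/(4q)$. Hence $Cq^2\log(p)/\eta^4$ observations suffice in polynomial time.*

In particular, the partitions $G^\epsilon$ and $G^{block}$ of [3] coincide for centered $\pm1$ vectors satisfying these conditions.

### 5.2. Arbitrary signals in Gaussian noise

Fix $M>0$. Consider the laws of $\mathbf X=\mathbf Y+\mathbf E$, where $\mathbf Y$ has any distribution on $[-M,M]^p$ and $\mathbf E\sim\mathcal N(0,I_p)$ is independent of it. We require clusters of size at least $m$, and $\mathrm{SWAP}_0(a,b)\ge\eta$ for $a\not\sim b$. No variable is deleted. Let $n^*_M$ be the minimax sample size for this class.

**Theorem 3.** *There are $c,C,\eta_0>0$, depending only on $M$, such that the following hold for $\eta\le\eta_0$ and $p\ge Cm$.*

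*(i) If $m\eta^2\le c$, then $\log n_M^*\ge c(p/m)\log m$.*

*(ii) If $m\eta^2\ge C$, then the procedure of Section 5.1, with a kernel depending only on $M$ and $\eta$, succeeds with $C(M,\eta)\log p$ observations.*

*(iii) If $m\eta^2\ge C\log^3(1/\eta)$, then $c\log(p)/\eta^2\le n_M^*\le C\log(p)/\eta^2$.*

The proofs for this section are in Appendix A.4.

**Remark 1.** Tensorization of the Hellinger distance gives $\mathrm{TV}(P^{\otimes n},(P^{ab})^{\otimes n})^2\le2n\,\mathrm{SWAP}_0(a,b)^2$. So even an oracle told that the law is $P$ or $P^{ab}$, with $a\not\sim b$, needs $1/(4\,\mathrm{SWAP}_0(a,b)^2)$ observations. Applied with $\eta=\min_{a\not\sim b}\mathrm{SWAP}_0(a,b)$, part (iii) comes within a factor $C\log p$ of this oracle for each individual law that it covers.

**Remark 2.** We do not determine the sharp constant under Gaussian noise, or whether the rate in Theorem 2(i) can be attained in polynomial time.

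## Appendix A: Proofs

### A.1. Reduction to two clusters: Proof of Proposition 1

**Lemma 2.** *For probability measures $\mu,\nu$, we have $\Delta(\mu\otimes\nu,\nu\otimes\mu)\le2\Delta(\mu,\nu)$.*

*Proof.* Put $\pi=(\mu+\nu)/2$ and write $\mu=(1+u)\pi$, $\nu=(1-u)\pi$. Under $\pi$ we have $\mathbb Eu=0$ and $\mathbb Eu^2=\Delta(\mu,\nu)$. If $v$ is an independent copy of $u$, the left side equals $\Delta_2=\mathbb E[(u-v)^2/(1-uv)]$. Since $\mathbb Euv=0$ and $(1-uv)^2-(u-v)^2=(1-u^2)(1-v^2)$,
$$1-\Delta_2=\mathbb E\frac{(1-u^2)(1-v^2)}{1-uv}=\sum_{k\ge0}\big(\mathbb E[(1-u^2)u^k]\big)^2\ge(1-\Delta(\mu,\nu))^2 .$$
The expansion is justified by $(1-u^2)(1-v^2)\le1-|uv|$. □

The set $S$ has the same distribution under both laws in Definition 1. Hence $\mathrm{SWAP}_\rho^2$ is the average of the divergences at fixed $S$.

Fix $S$, and take sets with $a\in U\subset A\setminus S$ and $b\in V\subset B\setminus S$. The variable $Z=(\hat\mu_U,\hat\mu_V,X_S)$ is invariant under permutations within $U$ and within $V$. Exchangeability therefore gives

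$$\mathcal L(X_a,X_b\mid Z)=\hat\mu_U\otimes\hat\mu_V.\tag{4}$$

Revealing $Z$ in place of $X_S$ can only increase the divergence. By Lemma 2, the divergence at $S$ is thus at most $2\,\mathbb E\Delta(\hat\mu_U,\hat\mu_V)$.

We can choose $|U|=|V|=h$ unless $|A\setminus S|<h$ or $|B\setminus S|<h$. Both sizes stochastically dominate $\mathrm{Bin}(m,\rho)$, and on the exceptional event we bound the divergence by 1. □

### A.2. Minimax lower bounds: Proof of Theorem 1

*Proof of (i).* We use Birgé's lemma [11, Corollary 2.18]. If $P_1,\dots,P_J$ have distinct partitions, then every estimator errs under one of them with probability at least
$$\frac1{2e+1}\wedge\Big(1-\frac{n\max_j\mathrm{KL}(P_j,P_1)}{\log J}\Big).$$
Split $[p]$ into halves of sizes $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$. Let $P_1$ have independent coordinates in $\{1,2\}$, equal to 1 with probability $(1+\eta)/2$ on one half and $(1-\eta)/2$ on the other. Across the halves, $\mathrm{SWAP}_\rho^2=2\eta^2/(1+\eta^2)\ge\eta^2$. Exchanging one index from each half gives $\lfloor p^2/4\rfloor$ further laws in the class, all with distinct partitions. Each has divergence $2\eta\log\frac{1+\eta}{1-\eta}\le8\eta^2$ from $P_1$. Since $1/(2e+1)>1/7$, the claim follows. □

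*Proof of (ii).* We may assume $m\ge m_0$, for a large absolute constant $m_0$. Otherwise we replace $m$ by $m_0$. This shrinks the class, changes the conclusion only through $c$, and preserves the hypotheses after $\eta_0$ and $C$ are adjusted.

Put $L=\lfloor p/m\rfloor-2$ and $J=\lfloor m^{L/20}\rfloor$. Since $p\le(L+3)m$, we have $J\ge p^{20}$ when $p/m$ is large enough. Let $G$ consist of two groups $A,B$ of size $m$, and $L$ *key groups* $G_1,\dots,G_L$ with sizes in $[m,2m)$.

Define a law $P_0$ under which the groups are independent. The variables in $A\cup B$ are i.i.d. uniform on $[q]$. In a key group $G_\ell$, the number of 1's is uniform on $\{0,\dots,|G_\ell|\}$, their positions are uniform, and the other entries equal 2.

The *type* $\tau$ of a vector is the list of the empirical measures of its groups. Write $\theta_\ell(\tau)$ for the frequency of 1 in $G_\ell$. Draw a table $F=(\tau_1,\dots,\tau_J)$ of independent types from $P_0$. Define $P_F$ by choosing a row $I$ uniformly in $[J]$, and then a uniform vector of type $\tau_I$. Each $P_F$ is $G$-exchangeable.

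*Step 1: the table allows the row to be decoded.* Fix $a,b$ in different groups. Let $\hat\theta_\ell$ be the frequency of 1 in $G_\ell\cap S$, or 0 if this set is empty. Say that row $i$ *fits* if $|\hat\theta_\ell-\theta_\ell(\tau_i)|\le m^{-1/4}$ for at least $L/2$ values of $\ell$. Let $\hat I$ be the first row that fits, or 1 if none does.

Given $(F,I)$, the $\hat\theta_\ell$ are independent. We have $|G_\ell\cap S|\ge m/4$ except with probability $O(1/m)$. Given such an $S$, the frequency $\hat\theta_\ell$ has mean $\theta_\ell(\tau_I)$ and variance at most $1/m$. It therefore deviates by more than $m^{-1/4}$ with probability $O(m^{-1/2})\le3m^{-1/4}$.

For $i\ne I$, the $\theta_\ell(\tau_i)$ are independent of one another and of the $\hat\theta_\ell$. Each lies within $m^{-1/4}$ of a given point with probability at most $3m^{-1/4}$. Averaging over $F$, we obtain

$$\mathbb E\,P_F(\hat I\ne I)\le J\,2^L(3m^{-1/4})^{L/2}\le Jm^{-L/10}\le1/J.\tag{5}$$

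*Step 2: most tables give separated clusters.* We first define witnesses that take the type $\tau$ as a parameter. We compute their moments under $P_0$, with $\tau$ equal to the true type.

Suppose that $a$ or $b$ lies in a key group. Let $\theta,\theta'$ be the frequencies of 1 in their groups, and take
$$\psi=\big(\mathbf 1\{X_a=1\}-\mathbf 1\{X_b=1\}\big)\,\mathrm{sign}(\theta-\theta').$$
Then $|\psi|\le1$ and $\mathbb E_0\psi=\mathbb E_0|\theta-\theta'|\ge1/4$. The last bound holds because the two frequencies are independent and one is uniform on a regular grid from 0 to 1.

For $a\in A$ and $b\in B$, put $U=A\setminus S$, $V=B\setminus S$ and $s=1/|U|+1/|V|$. The function $z=\hat\mu_U-\hat\mu_V$ can be computed from $(\tau,S,X_S)$. Take
$$\psi=\big(z(X_a)-z(X_b)\big)/s,$$
with $\psi=0$ if $X_S$ is incompatible with $\tau$. Since $1/s\le(|U|+|V|)/4$, we have $|\psi|\le m$ and $\mathbb E[1/s]\le(1+\rho m)/2$.

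Condition on $S,X_a,X_b$, with $X_a\ne X_b$. The coordinates $a,b$ contribute $s$ to $z(X_a)-z(X_b)$. The other coordinates of $U\cup V$ contribute independent centered terms, with total variance at most $2s/q$. Thus
$$\mathbb E_0\psi=1-\frac1q,\qquad \mathbb E_0\psi^2\le\Big(1-\frac1q\Big)\frac{q+1+\rho m}{q}.$$

We now pass to $P_F$. With $\tau=\tau_I$, each of the first two moments of $\psi$ is an average over the rows of $J$ i.i.d. terms. These terms are bounded by $m^2$, and their mean is the corresponding moment under $P_0$. By Chebyshev's inequality, the average is within $m^2J^{-1/4}$ of that mean, except with probability $J^{-1/2}$. By (5), we also have $P_F(\hat I\ne I)\le J^{-1/2}$, except with probability $J^{-1/2}$. Call $F$ *good* if these bounds hold for all pairs. This has probability at least $1-3p^2J^{-1/2}\ge0.99$.

Fix a good $F$ and substitute $\tau=\tau_{\hat I}$. Since $\hat I$ depends only on $(S,X_S)$, this gives a witness in the sense of (2). Its first two moments are within $3m^2J^{-1/4}\le p^{-2}$ of those under $P_0$. Pairs involving a key group therefore have $\mathrm{SWAP}_\rho\ge1/5$. For $a\in A$ and $b\in B$,
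$$\mathrm{SWAP}_\rho(a,b)^2\ge(1-6p^{-2})\frac{q-1}{q+1+\rho m}\ge\frac{1-6p^{-2}}{1-\varepsilon+3\eta^2}\,\eta^2\ge\eta^2,$$
provided $3\eta^2+6p^{-2}\le\varepsilon$. So $P_F\in\mathcal P_{q,\rho}(m,\eta)$ and its partition is $G$.

*Step 3: the table cannot be learned.* Let $n\le\sqrt{J/2}$. With probability at least $3/4$, the $n$ observations use distinct rows. Conditionally on this event, their law averaged over $F$ is exactly $P_0^{\otimes n}$. An estimator with error at most $1/7$ on the class must therefore satisfy
$$P_0^{\otimes n}(\widehat G=G)\ge0.99\cdot\tfrac67-\tfrac14>\tfrac12 .$$
But $P_0$ does not depend on how $A\cup B$ is divided into halves. The same inequality holds for a different division, which is a contradiction. Hence $n^*>\sqrt{J/2}$. □

### A.3. Proofs of consistent recovery

*Proof of Lemma 1.* Let $N_x$ and $N'_x$ be the counts of $x$ in $U\cup\{a\}$ and $V\cup\{b\}$. Put $T_x=N_x+N_x'$, $D_x=N_x-N'_x$ and $\chi^2=\sum_xD_x^2/T_x$. Sums run over the $q'\le q$ symbols with $T_x>0$. We have $\mathbb E\chi^2=h\Lambda_h(A,B)$. As in (4), given the counts, $X_a$ and $X_b$ are independent with laws $N/h$ and $N'/h$.

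If $X_a=X_b$, then $\psi=0$. Otherwise $w(X_a)=(D_{X_a}-1)/T_{X_a}$ and $w(X_b)=(D_{X_b}+1)/T_{X_b}$. In both cases
$$\psi=\frac{D_{X_a}}{T_{X_a}}-\frac{D_{X_b}}{T_{X_b}}-\mathbf 1\{X_a\ne X_b\}\Big(\frac1{T_{X_a}}+\frac1{T_{X_b}}\Big).$$
Using $4N_xN_x'=T_x^2-D_x^2$ and $\sum_xT_x=2h$, we get
$$\mathbb E[\psi\mid N,N']=\frac{\chi^2}h-\sum_x\frac{hT_x-2N_xN'_x}{h^2T_x}=\Big(1-\frac1{2h}\Big)\frac{\chi^2}h-\frac{q'-1}h .$$
For the second moment,
$$\mathbb E[\psi^2\mid N,N']\le\frac2h\sum_x\frac{N_x(D_x-1)^2+N_x'(D_x+1)^2}{T_x^2}\le\frac2h(\chi^2+q),$$
because the numerator equals $T_x(D_x^2+1)-2D_x^2$. Finally, $|w|\le1$ gives $|\psi|\le2$. □

*Proof of Proposition 2.*

*Step 1: $G$ is not discarded.* Fix a challenge of order $t$ to $G$. Exchanging $a_j$ and $b_j$ in observation $i$ preserves the law of the sample. It changes the sign of $\psi_j^{(i)}$ and leaves all the other statistics of the challenge unchanged. Given their absolute values, the nonzero $\psi_j^{(i)}$ therefore have independent uniform signs. By Hoeffding's inequality, all $t$ quadruples are significant with probability at most $p^{-40t}$.

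Any partition admits at most $p^2$ moves, counting the option of doing nothing. Choosing $H'$, then $r$, then the quadruples, we find at most $p^{32t}\cdot p\cdot(4p^2)^t\le p^{37t}$ challenges of order $t$. So $G$ is discarded with probability at most $\sum_{t\ge1}p^{-3t}\le1/(2p)$.

*Step 2: the true ends are good reference sets.* Put $r=h-1$. Consider the quadruples in which $a,b$ lie in distinct groups $A,B$, and $U,V$ are $r$-ends of $A,B$ that avoid $a,b$. There are at most $4p^2$ of them.

Write $\Lambda=\Lambda_h(A,B)$. The hypotheses give $(q-1)/h\le(1-\varepsilon/3)\Lambda$ and $1/(2h)\le\varepsilon/12$. Lemma 1 then gives $\mathbb E\psi\ge\varepsilon\Lambda/4$ and $\mathbb E\psi^2\le6\Lambda$. By Bernstein's inequality, applied to $\psi$ and to $\psi^2$,
$$\sum_i\psi^{(i)}\ge n\varepsilon\Lambda/8\qquad\text{and}\qquad\sum_i(\psi^{(i)})^2\le12n\Lambda,$$
except with probability $2e^{-cn\varepsilon^2\Lambda}$. For $C$ large, all these quadruples are thus significant with probability at least $1-1/(2p)$. Assume from now on that they are.

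*Step 3: every competitor is discarded.* Let $G$ have $K$ groups, and let $H\ne G$ have at most $K$ groups. Join two indices if they share a group of $H$ but not of $G$. Since $H$ is not a sub-partition of $G$, this graph has a maximal matching of some size $s\ge1$.

Detach the $2s$ matched indices from their groups in $H$. By maximality, the result is a sub-partition of $G$. It has at most $K+2s$ groups, so at most $2s$ merges turn it into $G$. Hence $G$ is reachable from $H$ in at most $4s$ moves.

Each group of $G$ has two disjoint $r$-ends. Choose one of them uniformly, independently across groups. A matched pair avoids all the chosen ends with probability at least $1/4$. So for some choice, $t\ge s/4$ matched pairs avoid them. As $4s\le16t$, these pairs and the chosen ends form a challenge to $H$, with $H'=G$. Its quadruples are significant by Step 2, so $H$ is discarded. □

*Proof of Theorem 2.* For (i), put $\delta=\varepsilon/8$ and $h=\lceil(1-\delta)\rho m\rceil$, so that $2(h-1)\le m$. Since $\rho m\ge\eta^{-2}$, a small $\eta_0$ ensures that $h\ge6/\varepsilon$ and
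$$2\,\mathbb P\big(\mathrm{Bin}(m,\rho)<h\big)\le2e^{-\delta^2/(2\eta^2)}\le\delta\eta^2 .$$
Proposition 1 gives $\Lambda_h(A,B)\ge\Lambda_0:=(1-\delta)\eta^2$. Moreover,
$$h\Lambda_0\ge(1-\delta)^2(1+\varepsilon)(q-1)\ge(1+\varepsilon/2)(q-1).$$
Proposition 2 now applies.

For (ii), a $G$-exchangeable law is determined by the law of its type. Since $\log(x+1)/x$ is decreasing, there are at most $D=(m+1)^{(q-1)p/m}$ types. The class therefore has a $\zeta$-net in total variation of size $J\le p^p(3/\zeta)^D$. The minimum distance estimator [15] over such a net satisfies $\mathrm{TV}(\widehat P,P)\le3\zeta+C\sqrt{\log(2J)/n}$ with probability at least $6/7$.

Take $\zeta=\eta^2/20$ and $n\ge C\eta^{-4}\{D\log(1/\eta)+p\log p\}$, so that this error is at most $\eta^2/5$. The distance $\mathrm{TV}(P,P^{ab})$ is zero if $a\sim b$, and at least $\mathrm{SWAP}_\rho(a,b)^2\ge\eta^2$ otherwise. Thresholding $\mathrm{TV}(\widehat P,\widehat P^{ab})$ at $\eta^2/2$ thus recovers $G^*$. □

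### A.4. Proofs for Section 5

Let $(\Phi_c)_{c\le p}$ be a $G$-exchangeable family of nonnegative elements of an $L^2$ space, with $\|\Phi_c\|^2\le\kappa$. Put $\Gamma_{cd}=\mathbb E\langle\Phi_c,\Phi_d\rangle$. For $a\ne a'$ in $A$ and $b\ne b'$ in $B$, define the gap
$$g=(\Gamma_{aa'}-\Gamma_{ba'})+(\Gamma_{bb'}-\Gamma_{ab'}).$$
Clearly $\mathrm{CORD}_\Gamma(a,b)\ge g/2$, as in [4]. For the averages over $U\subset A$ and $V\subset B$, expanding the square gives

$$\mathbb E\|\bar\Phi_U-\bar\Phi_V\|^2\le g+\kappa\big(1/|U|+1/|V|\big).\tag{6}$$

*Proof of Proposition 3.* Let $\Phi_c\in\mathbb R^q$ be the indicator vector of $X_c$. Apply (4) with $U=A\setminus S$ and $V=B\setminus S$. Subadditivity of total variation gives
$$\eta\le2\,\mathbb E\,\mathrm{TV}(\hat\mu_U,\hat\mu_V)\le\big(q\,\mathbb E\|\hat\mu_U-\hat\mu_V\|_2^2\big)^{1/2}.$$
Since $|U|-1\sim\mathrm{Bin}(|A|-1,\rho)$, we have $\mathbb E[1/|U|]\le1/(\rho m)$, and likewise for $V$. By (6), $g\ge\eta^2/q-2/(\rho m)\ge\eta^2/(2q)$. □

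For Theorem 3 we need a quantizer that preserves Le Cam divergences. Let $\varphi$ be the standard normal density.

**Lemma 3.** *For $\zeta\in(0,1/2]$, there is a partition of $\mathbb R$ into at most $C(M)\log^3(1/\zeta)$ cells with the following property. If $f_1,f_2$ are mixtures of the densities $\varphi(\cdot-y)$, $|y|\le M$, and $\bar f_1,\bar f_2$ are the induced laws of the cell, then*
$$\Delta(f_1,f_2)\le2\Delta(\bar f_1,\bar f_2)+\zeta .$$

*Proof.* Put $\pi=(f_1+f_2)/2$ and $u=(f_1-f_2)/(f_1+f_2)$. Then $\Delta(f_1,f_2)=\int u^2\pi$, while $\Delta(\bar f_1,\bar f_2)$ is the squared $L^2(\pi)$ norm of the projection of $u$ onto the functions constant on cells. It suffices to find such a function $v$ with
$$\int(u-v)^2\pi\le\frac12\int u^2\pi+\frac\zeta2 .$$

Put $R=M+\sqrt{2\log(8/\zeta)}$. The complement of $[-R,R]$ has $\pi$-mass at most $\zeta/4$. We make it one cell and set $v=0$ there. Cut $[-R,R]$ into $\lceil2R^2\rceil$ equal intervals $I$. Since $|(\log\pi)'|\le2R$ on $[-R,R]$, the density $\pi$ varies by a factor of at most $e^2$ on each $I$.

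Each $F_j=f_j/\varphi$ is a positive mixture of exponentials $e^{zy}$ with $|y|\le M$. On the strip $|\mathrm{Im}\,z|\le1/M$, it satisfies $|F_j(z)|\le F_j(\mathrm{Re}\,z)$ and $\mathrm{Re}\,F_j(z)\ge\cos(1)F_j(\mathrm{Re}\,z)$. So $u$ is analytic and bounded by 2 on this strip. By Cauchy's estimates, its Taylor polynomial $T$ of degree $d$ at the center of $I$ satisfies $|u-T|\le2^{1-d}$ on $I$.

The $L^2$ Markov inequality [10] states that $\|T'\|\le Cd^2|I|^{-1}\|T\|$ in $L^2(I)$, for polynomials of degree at most $d$. Divide $I$ into $\lceil10Cd^2\rceil$ equal cells, and let $v$ be the average of $T$ on each cell. Poincaré's inequality gives $\|T-v\|\le\|T\|/10$. Hence $\|u-v\|^2\le\|u\|^2/50+10\cdot4^{-d}|I|$, and
$$\int_I(u-v)^2\pi\le\frac12\int_Iu^2\pi+80\cdot4^{-d}\int_I\pi .$$
Take the smallest $d$ with $80\cdot4^{-d}\le\zeta/4$ and sum over $I$. There are $O(R^2d^2)$ cells, and they do not depend on $f_1,f_2$. □

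*Proof of Theorem 3.* Constants may now depend on $M$. The vectors $\mathbf X$ and $\mathbf Y$ have the same partition $G^*$, because the Gaussian characteristic function does not vanish.

*Part (i).* Use the construction of Appendix A.2 with $q=2$, $\rho=0$ and $m_0$ depending on $M$. Set $Y_c=M$ where the symbol is 1, and $Y_c=0$ elsewhere. In Step 1, let $\hat\theta_\ell$ be the average of $X_c/M$ over $G_\ell\cap S$. It is unbiased with variance $O(1/m)$, so (5) still holds.

In Step 2, use for every pair the witness
$$\big(\mathbf 1\{X_a>M/2\}-\mathbf 1\{X_b>M/2\}\big)\,\mathrm{sign}(\theta-\theta').$$
Its mean under $P_0$ is $\beta\,\mathbb E_0|\theta-\theta'|$, where $\beta=\mathbb P(|E_1|<M/2)$. This is at least $\beta/(2\sqrt m)$; for the groups $A,B$ the bound is Khintchine's inequality. Good tables thus give $\mathrm{SWAP}_0\ge\beta/(2\sqrt m)-p^{-2}$, which is at least $\eta$ when $m\eta^2\le\beta^2/16$ and $p/m$ is large. Step 3 is unchanged.

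*Noise acts as deletion.* Put $f_0(x)=\varphi(|x|+M)$ and $\rho=\min(1/2,\int f_0)$. We have $\varphi(\cdot-y)\ge f_0$ for $|y|\le M$. So each $X_c$ can be generated by drawing, with probability $\rho$, from a law that does not depend on $Y_c$. Consequently $(X_c)_{c\ne a,b}$ is obtained from $(S,Y_S)$ by a Markov kernel, and replacing it by $(S,Y_S)$ can only increase the divergence.

Take $h=\lceil\rho m/2\rceil$, and put $f_U=h^{-1}\sum_{c\in U}\varphi(\cdot-Y_c)$ for $|U|=h$. Repeat the proof of Proposition 1, with $Z$ formed from $\mathbf Y$. The conditional law in (4) becomes $f_U\otimes f_V$, so
$$\eta^2\le2\,\mathbb E\Delta(f_U,f_V)+2e^{-\rho m/8}.$$
When $m\eta^2\ge32/\rho$, this yields

$$\mathbb E\Delta(f_U,f_V)\ge\eta^2/4.\tag{7}$$

*Part (ii).* The map $\Phi(y)=\varphi(\cdot-y)/f_0$ is continuous from $[-M,M]$ to $L^2(f_0)$. Let $\kappa=\max_y\|\Phi(y)\|^2$ and $\Phi_c=\Phi(Y_c)$. Since $f_U+f_V\ge2f_0$, we have $\Delta(f_U,f_V)\le\|\bar\Phi_U-\bar\Phi_V\|^2/4$. By (6) and (7), $g\ge\eta^2-2\kappa/h\ge\eta^2/2$ when $m\eta^2$ is large enough.

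The range of $\Phi$ is compact. There is therefore a finite partition of $\mathbb R$ into intervals $I$ such that the projection $\Pi$ onto its step functions satisfies $\|\Phi(y)-\Pi\Phi(y)\|^2\le\eta^2/16$ for all $y$. Define the bounded kernel
$$k(x,x')=\sum_I\frac{\mathbf 1\{x,x'\in I\}}{\int_If_0}.$$
For $c\ne d$, we have $\mathbb Ek(X_c,X_d)=\mathbb E\langle\Pi\Phi_c,\Pi\Phi_d\rangle$, which is within $\eta^2/16$ of $\Gamma_{cd}$. The gap for $k$ is thus at least $\eta^2/4$, and Section 5.1 applies with $\gamma=\eta^2/8$.

*Part (iii).* Quantize every coordinate using Lemma 3 with $\zeta=\eta^2/8$. The result is $G^*$-exchangeable, on $q\le C\log^3(1/\eta)$ symbols. Given $\mathbf Y$, its empirical measures on $U$ and $V$ have means $\bar f_U$ and $\bar f_V$. Convexity, Lemma 3 and (7) give
$$\Lambda_h(A,B)\ge2\,\mathbb E\Delta(\bar f_U,\bar f_V)\ge\eta^2/8 .$$
By the assumption on $m$, Proposition 2 applies with $\varepsilon=1$ and $\Lambda_0=\eta^2/8$. This proves the upper bound.

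For the lower bound, let $\mathbf Y$ equal $2\eta$ on one half of $[p]$ and 0 on the other. The witness $X_a-X_b$ gives $\mathrm{SWAP}_0^2\ge4\eta^2/(2+4\eta^2)\ge\eta^2$. A swap across the halves has Kullback–Leibler divergence $4\eta^2$. We conclude as in Theorem 1(i). □
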